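# State Merging Learns Reward Machines in the Limit, but Needs Episodes of Length $k^{\Theta(n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint inference of reward machines and policies (JIRP) converges to an optimal policy when each hypothesis reward machine is *minimal*. Finding such a machine is NP-hard, so the algorithm has been run with a *state-merging* heuristic, for which no guarantee was known. We determine what becomes of the guarantee. For a Markov decision process with $n$ states and a reward machine with $k$ states, we prove that JIRP with any *red-blue* state-merging learner converges almost surely to an optimal policy once episodes have length $2nk(k+1)^n$. We also prove that every such learner needs episodes of length $k^{\Omega(n)}$ in the worst case, however it chooses its merges. The required length is thus $k^{\Theta(n)}$, whereas a polynomial length is known to suffice with minimal hypotheses. Finally, we give a task with a two-state reward machine on which every red-blue learner performs little better than random guessing for exponentially many training steps, at every episode length.

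## 1 Introduction

In many reinforcement learning (RL) problems, the reward depends on the history of high-level events. A *reward machine* [1] records the relevant part of this history in a finite state. The JIRP algorithm of Xu et al. [2] learns an unknown reward machine together with a policy. It collects episodes that contradict the current hypothesis and infers a new hypothesis from them.

The convergence theorem in [2] assumes minimal hypotheses and episodes of length at least $2^{n+1}(k+1)-1$. Here $n$ and $k$ are the sizes of the Markov decision process (MDP) and the reward machine. Later work made this bound polynomial [3]. A product argument gives $nk^2$ [4], and the same bound appears in inverse RL [5]. These results rely on exact solvers for an NP-hard problem [6]. The experiments in [2] instead use the polynomial-time state-merging algorithm RPNI [7]. The authors remark that the guarantee is then lost, although their runs usually converge.

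The classical analysis of RPNI does not settle the matter. It requires a sample containing certain characteristic sequences, and an MDP may be unable to produce them. The correctness theorem in [8] likewise assumes a suitably complete sample. In [9], convergence is proved for RL with an active learner, while state merging is evaluated empirically. Recent work on learning with unconstrained ("don't care") sequences obtains termination through an exact solver [10]. For infinite words, a natural extension of RPNI fails to identify some regular languages in the limit [11].

In this paper, we ask whether *some* episode length makes JIRP with state merging converge, and how large it must be. We consider all *red-blue* learners, a class that contains RPNI and the blue-fringe form of evidence-driven state merging [12]. We obtain three results.

First, the guarantee survives. Episodes of length $2nk(k+1)^n$ suffice, and the limit hypothesis has at most $(k+1)^n$ states (Theorem 1). Both bounds become polynomial for MDPs of bounded *width*.

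Second, exponential episodes are necessary. For every red-blue learner, the worst-case episode length is $k^{\Theta(n)}$, uniformly in $k\ge2$ (Theorem 2 and Corollary 1). In particular, the length prescribed in [2] is insufficient for state merging.

Third, state merging can need exponentially many training steps even to approximate the optimum, although the true reward machine has two states (Theorem 3).

### 1.1 Motivating Example

A robot hears one beep and is sent to hall 1, or hears two beeps and is sent to hall 0. It wanders over tiles whose colors, 0 or 1, are random. At a random time it leaves its hall $x$ across a threshold of color $x$. Both halls open into the same corridor, where the robot passes $m$ more random tiles. It then chooses between two doors and is rewarded for choosing door $x$.

A two-state reward machine encodes this task by counting the beeps modulo 2. The beeps are, however, redundant: the correct door is also the color seen $m$ tiles before the last one. No episode can therefore refute the hypothesis that beeps do not matter, and state merging adopts that hypothesis in its first step. It must then keep a record of recent colors, since the labels do not reveal which tile was the threshold. The first merge is consistent with all possible data, yet it makes the rest of the task exponentially harder.

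## 2 Preliminaries

This section fixes notation and describes the algorithms that we analyze.

### 2.1 Markov Decision Processes and Reward Machines

**Definition 1.** A *labeled MDP* $\mathcal M$ has finite sets of states $S$, actions $A$ and propositions $\mathcal P$. It also has an initial state $s_I$, transition probabilities $p(s,a,s')$, a discount factor $\gamma\in[0,1)$, and a labeling function $L:S\times A\times S\to2^{\mathcal P}$. A *reward machine* $\mathcal A$ has a finite state set $V$, an initial state $v_I$, a transition function $\delta:V\times2^{\mathcal P}\to V$, and an output function $\sigma:V\times2^{\mathcal P}\to\mathbb R$.

The rewards along a trajectory are the outputs of $\mathcal A$ on its label sequence. Throughout, $n=|S|$ and $k=|V|$.

We write $s\xrightarrow{\ell}s'$ if $p(s,a,s')>0$ and $L(s,a,s')=\ell$ for some action $a$. Let $\Lambda(s)$ be the set of label sequences of paths from $s$. The sequences in $\Lambda(s_I)$ are *attainable*. A *trace* is a nonempty attainable sequence together with its rewards, and a *sample* is a finite nonempty set of traces.

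A *pair* is an element of $S\times V$, and $z_I=(s_I,v_I)$. For a set $B$ of pairs, let
$$B\ell=\{(s',\delta(v,\ell)) : (s,v)\in B,\ s\xrightarrow{\ell}s'\}.$$
We extend this notation to label sequences and put $B\ell^*=\bigcup_{j\ge0}B\ell^j$.

Let $\mathcal H$ be a hypothesis reward machine with $|\mathcal H|$ states. It is *$T$-correct* if it agrees with $\mathcal A$ on all attainable sequences of length at most $T$, and *correct* if this holds for all $T$. A shortest trajectory on which the machines disagree repeats no state of the product of $\mathcal M$, $\mathcal A$ and $\mathcal H$ before its last step. Hence, as noted in [4],
$$\text{if }\mathcal H\text{ is }nk|\mathcal H|\text{-correct, then it is correct.}\tag{1}$$

An *$\mathcal H$-policy* chooses actions, possibly at random, from the current states of $\mathcal M$ and $\mathcal H$. We call $\mathcal H$ *adequate* if some $\mathcal H$-policy attains the optimal expected discounted reward from $s_I$.

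### 2.2 Joint Inference of Reward Machines and Policies

JIRP [2] runs episodes of *eplength* steps from $s_I$. It keeps one q-function for each state of its hypothesis $\mathcal H$ and acts $\epsilon$-greedily. Each step updates the current q-function with the observed reward, and the other q-functions with the rewards predicted by $\mathcal H$. A trace that contradicts $\mathcal H$ is added to the sample, and a learner infers a new hypothesis.

We let JIRP start from a one-state hypothesis and fix $\epsilon>0$. The $j$-th update of an entry under a given hypothesis uses a step size $\alpha_j\in(0,1]$, where $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$. Our results hold with or without the batching of counterexamples and the transfer of q-functions proposed in [2].

### 2.3 Red-Blue State Merging

A red-blue learner starts from the prefix tree of the sample. It grows a set of settled (red) states, from which the rest of the data hangs in trees. As in [11], we describe each merge as the insertion of a transition.

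**Definition 2.** A *core* $\mathcal C=(Q,q_I,\tau)$ is a deterministic transition system with a partial transition function $\tau$. For a label sequence $\lambda$, write $\lambda=\nu\mu$, where $\nu$ is the longest prefix that $\mathcal C$ can read, and put $\mathcal C[\lambda]=(\tau(q_I,\nu),\mu)$.

The core *fits* a sample $X$ if any two prefixes $\lambda\ell$ and $\lambda'\ell$ of sequences in $X$ with $\mathcal C[\lambda]=\mathcal C[\lambda']$ have the same last reward. An undefined transition $(q,\ell)$ is *blue* if some prefix $\lambda\ell$ of a sequence in $X$ has $\tau(q_I,\lambda)=q$.

The values $\mathcal C[\lambda]$ are the nodes of the prefix tree after merging and restoring determinism. Fitting is therefore the usual consistency test.

**Algorithm 1: Red-blue learner on a sample $X$**

1. Start with $Q=\{q_I\}$ and no transitions.
2. While there is a blue transition, choose one, say $(q,\ell)$.
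   - *Merge:* if setting $\tau(q,\ell)=q'$ fits $X$ for some $q'\in Q$, do so for one such $q'$.
   - *Promote:* otherwise, let $\tau(q,\ell)$ be a new state.
3. Give each defined transition the reward recorded in $X$.
4. Direct each remaining transition to a state of $Q$ or to one additional absorbing *sink*. All remaining outputs are arbitrary.

Each iteration makes another prefix readable, so the output has at most two more states than $X$ has labels. Every core that arises fits $X$, so the output is consistent with $X$.

The algorithm RPNI-RM of [2], with the merge order of RPNI, is the instance that makes its choices in length-lexicographic order. We allow *arbitrary* choices, even ones that depend on $\mathcal M$ and $\mathcal A$.

## 3 Convergence in the Limit

The proof in [2] bounds the size of every hypothesis by $k$. This is unavailable for state merging. We instead track the predictions for which each state of the core has become responsible.

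**Definition 3.** The *residual* of a pair $(s,v)$ maps each nonempty $\mu\in\Lambda(s)$ to the last output of $\mathcal A$ on $\mu$ when started in $v$. A set $B$ of pairs is *compatible* if any two of its residuals coincide where both are defined. Their union is then a partial function $\operatorname{res}(B)$.

For a state $q$ of a core or hypothesis $\mathcal C$, let $R_{\mathcal C}(q)$ be the union of the sets $\{z_I\}\lambda$ over all $\lambda$ that $\mathcal C$ reads into $q$.

If $B$ is compatible, so is $B\ell$. The next lemma identifies merges that no sample can reject. Its condition is a form of the closure condition of Paull and Unger for incompletely specified machines [13].

**Lemma 1.** *Let $\mathcal C$ be a core in which every set $R_{\mathcal C}(\cdot)$ is compatible, and let $\tau(q,\ell)$ be undefined. If $\operatorname{res}(R_{\mathcal C}(q'))$ extends $\operatorname{res}(R_{\mathcal C}(q)\ell)$, then setting $\tau(q,\ell)=q'$ fits every sample.*

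Each promotion must therefore introduce a new partial function. The following parameter controls how many such functions there are.

**Definition 4.** The *width* $w$ of $\mathcal M$ is the largest number of states whose sets $\Lambda(s)$ are pairwise incomparable under inclusion. We put
$$K=\sum_{j=0}^{w}\binom nj k^j\ \le\ \min\{(k+1)^n,\ (nk+1)^w\}.$$

**Lemma 2.** *Let $\mathcal H$ be an output of a red-blue learner on any sample. If $\mathcal H$ is $2nkK$-correct, then $\mathcal H$ is correct and $|\mathcal H|\le K$.*

Lemma 2 makes no completeness assumption on the sample. This matters because JIRP stores only counterexamples.

**Theorem 1.** *With any red-blue learner and* $\mathit{eplength}\ge2nkK$, *JIRP almost surely settles on a correct hypothesis with at most $K$ states and converges to an optimal policy. In particular,* $\mathit{eplength}\ge2nk(k+1)^n$ *always suffices.*

**Remark 1.** Some restriction on the order of merges is needed. Consider a one-state MDP with one label and rewards $0,1,0,1,\dots$. Merging the last node of the prefix tree with its parent gives a consistent machine whose outputs are eventually constant. Further merges do not change these outputs. For every $\mathit{eplength}\ge2$, this machine is incorrect and is never refuted.

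## 4 Lower Bounds on the Episode Length

We now construct tasks on which a red-blue learner is forced to build a counter. Any single trajectory involves only one digit of the counter, so the true reward machine is small. The merges bring all digits together in the same hypothesis state.

### 4.1 A Counter

Fix $m\ge3$ and $d\ge2$, and let $D=\{0,\dots,d,\infty\}$. Define maps $\beta_i:D\to D$ for $i\in\mathbb Z_m$ as follows.

- $\beta_0(d)=0$, and $\beta_0(x)=\infty$ otherwise.
- $\beta_1(x)=x+1$ for $x<d$, and $\beta_1(x)=\infty$ otherwise.
- Every other $\beta_i$ is the identity.

Under each $\beta_i$, a finite value has at most one preimage, and that preimage is finite.

A *configuration* is a map $f:\mathbb Z_m\to D$. Let $f_0=(\infty,0,\dots,0)$ and $f^\star=(\infty,0,\dots,0,d)$. Four *main labels* (initialize, rotate, carry and tick) act on configurations by
$$f\iota=f_0,\qquad(f\mathsf r)(i+1)=f(i),\qquad(f\mathsf c)(i)=\beta_i(f(i)),\qquad f\mathsf t=f.$$
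Counters in which an illegal move is fatal are a familiar way to force long words (see, e.g., [14]).

**Lemma 3.** *Some word over $\{\mathsf r,\mathsf c\}$ takes $f_0$ to $f^\star$. Every word of main labels that does so has length at least $d^{m-1}$.*

### 4.2 Three Scenarios

Each scenario specifies a graph whose edges carry main labels, with no parallel edges. It also specifies a *guess state* $s_g$, the transitions of $\mathcal A$ on main labels, and a map $o:V\to\{0,1\}$.

To obtain an MDP, we add a state $s_\top$, an edge from $s_g$ to $s_\top$, and a loop at $s_\top$ labeled $\emptyset$. The actions are 0 and 1. Under either action, the next state is a uniformly random out-neighbor. The step from $s_g$ to $s_\top$ under action $a$ has label $\mathsf g_a$.

The machine outputs 1 when it reads $\mathsf g_{o(v)}$ in state $v$, and 0 in all other cases. Its unspecified transitions are self-loops. Three propositions suffice to encode the seven labels.

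For each configuration $f$, we also define a set $E_f$ of pairs. Square brackets around a statement denote its truth value.

**Scenario I (few MDP states).** The graph has vertices $s_I$ and $i\in\mathbb Z_m$, with edges
$$s_I\xrightarrow{\iota}m-1,\qquad i\xrightarrow{\iota}i-1,\qquad i\xrightarrow{\mathsf r}i+1,\qquad i\xrightarrow{\mathsf c}i.$$
Let $V=\mathbb Z_m\times D$ and $v_I=(0,\infty)$. The labels $\iota,\mathsf r,\mathsf c$ send $(i,x)$ to $(i-1,f_0(i-1))$, $(i+1,x)$ and $(i,\beta_i(x))$, respectively. Put
$$s_g=1,\qquad o(i,x)=[x=d],\qquad E_f=\{(i,(i,f(i))):i\in\mathbb Z_m\}.$$

**Scenario II (two machine states).** The graph has vertices $s_I$, $s'$ and $(i,y)\in\mathbb Z_m\times D$, with the following edges.

- $\iota$-edges lead from $s_I$ to $s'$ and to each $(i,0)$ with $i\ne0$, and from $s'$ to every other $(i,y)$.
- $(i,y)\xrightarrow{\mathsf r}(i+1,y)$.
- $(i,y)\xrightarrow{\mathsf c}(i,\beta_i(y))$ whenever $\beta_i(y)\neq\infty$.
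- $(i,\infty)\xrightarrow{\mathsf c}(i,y')$ whenever $(i,y')$ receives no edge from the previous rule.

Let $V=\{0,1\}$ and $v_I=0$. The label $\iota$ swaps the two machine states. Put
$$s_g=(1,d),\qquad o(v)=v,\qquad E_f=\{((i,y),[f(i)=y\ne\infty]):i\in\mathbb Z_m,\ y\in D\}.$$

**Scenario III (independent sizes).** The graph has vertices $s_I$, $s'$ and $(i,h)\in\mathbb Z_m\times\{0,1,2,3\}$. Its $\iota$-edges lead from $s_I$ to $s'$ and $(0,0)$, and from $s'$ to each $(i,0)$ with $i\neq0$. The other edges are
$$(i,h)\xrightarrow{\mathsf t}(i,\min\{h+1,3\}),\qquad(i,3)\xrightarrow{\mathsf r}(i+1,0),\qquad(i,h_i)\xrightarrow{\mathsf c}(i,0),$$
where $h_0=1$, $h_1=2$, and $h_i=3$ otherwise. Let $V=\{0,1,2,3\}\times D$ and $v_I=(0,0)$. The machine has the following transitions.

- $\iota$ swaps $(0,0)$ and $(0,\infty)$.
- $\mathsf t$ sends $(h,x)$ to $(\min\{h+1,3\},x)$.
- $\mathsf r$ sends $(3,x)$ to $(0,x)$.
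- $\mathsf c$ sends $(1,x)$ to $(0,\beta_0(x))$, $(2,x)$ to $(0,\beta_1(x))$, and $(3,x)$ to $(0,x)$.

Put
$$s_g=(1,3),\qquad o(h,x)=[x=d],\qquad E_f=\{((i,0),(0,f(i))):i\in\mathbb Z_m\}.$$

Let $\bar E_f=E_f\mathsf t\mathsf t^*$ in Scenario III, and $\bar E_f=E_f$ in the other two.

**Definition 5.** Two sets of pairs $B$ and $B'$ *clash* if there is a label sequence $\mu$ with $(s_g,v)\in B\mu$ and $(s_g,v')\in B'\mu$ for some $v,v'$ with $o(v)\ne o(v')$.

**Lemma 4.** *The scenarios have the following properties.*

1. *Every nonempty attainable sequence begins with $\iota$, and $E_{f_0}\subseteq\{z_I\}\iota^*$. In Scenario I, $E_f\iota=E_{f_0}$ for all $f$. In Scenarios II and III, $\iota$ never follows a different label.*
2. *$\bar E_f\ell=E_{f\ell}$ for $\ell\in\{\mathsf r,\mathsf c\}$. In attainable sequences of Scenario III, each $\mathsf r$ and each $\mathsf c$ directly follows a $\mathsf t$.*
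3. *If $(s_g,v)\in\{z_I\}\lambda$, then $o(v)=[(f_0\lambda)(1)=d]$.*
4. *If $f\ne f'$, then $E_f$ clashes with $E_{f'}$. In Scenario III, $E_f\mathsf t$ also clashes with $E_{f'}$.*

### 4.3 The Required Episode Length

In these scenarios, a merge that follows the counter fits every sample, so the learner cannot promote when such a merge is available. Any other merge on a main label destroys adequacy.

**Lemma 5.** *Consider any of the scenarios with $\gamma\in(0,1)$. If a red-blue learner outputs an adequate machine $\mathcal H$ on a sample $X$, then $|\mathcal H|>d^{m-1}$ and $X$ contains a trace longer than $d^{m-1}$.*

**Theorem 2.** *Let $m\ge3$, $d\ge2$ and $\gamma\in(0,1)$. Let $(n,k)$ be one of*
$$\bigl(m+2,\ m(d+2)\bigr),\qquad\bigl(m(d+2)+3,\ 2\bigr),\qquad\bigl(4m+3,\ 4(d+2)\bigr).$$
*There is a task of these sizes, with two actions, three propositions and rewards in $\{0,1\}$, such that the following holds. For every red-blue learner and every* $\mathit{eplength}\le d^{m-1}$, *no hypothesis in any run of JIRP is adequate.*

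For example, Scenario I with $m=6$ and $d=8$ has $n=8$ and $k=60$. The length prescribed in [2] is $31{,}231$, while state merging fails at every length up to $32{,}768$.

For a fixed red-blue learner, let $T(n,k)$ be the least $T$ such that $\mathit{eplength}\ge T$ guarantees almost sure convergence to an optimal policy on all tasks with at most $n$ MDP states and $k$ machine states.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that every red-blue learner satisfies*
$$k^{c_1n}\le T(n,k)\le k^{c_2n}\qquad(n\ge15,\ k\ge2).$$
*Moreover, for $n\ge5$ and $k\ge4(n-2)$,*
$$\left(\Bigl\lfloor\frac{k}{n-2}\Bigr\rfloor-2\right)^{n-3}<T(n,k)\le2nk(k+1)^n.$$

## 5 Case Study

Theorem 2 concerns exact optimality. A hypothesis that is correct for $T$ steps admits a policy whose loss is $O(\gamma^T/(1-\gamma))$, so the loss there can be very small. We now show that state merging incurs a constant loss in the motivating example.

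Fix $m\ge2$. The MDP has the $2m+9$ states $s_I$, $s'$, $u_{x,y}$, $w_{j,y}$ and $s_\top$, where $x,y\in\{0,1\}$ and $0\le j\le m$. Under both actions it moves as follows.

- From $s_I$ it moves to $u_{1,0}$ or $s'$ with equal probability, and from $s'$ to $u_{0,0}$. These steps have label $\iota$, the beep.
- From $u_{x,y}$ it moves with probability $1/m$ to $w_{0,x}$, with label $x$. Otherwise it moves to $u_{x,y'}$ with label $y'$, for a uniform bit $y'$.
- From $w_{j,y}$ with $j<m$ it moves to $w_{j+1,y'}$ with label $y'$, for a uniform bit $y'$.
- From $w_{m,y}$ it moves to $s_\top$ with label $\mathsf g_a$, where $a$ is the action. It then stays in $s_\top$ with label $\emptyset$.

The reward machine starts in state 0 and switches between 0 and 1 on each $\iota$. It pays 1 for reading $\mathsf g_v$ in state $v$, and 0 otherwise.

**Theorem 3.** *Let $1-m^{-2}\le\gamma<1$. The optimal expected discounted reward of this task is at least $1-3/m$. For any red-blue learner and any episode length, let $\mathcal H$ be the hypothesis of JIRP after $t$ training steps. Then every $\mathcal H$-policy has expected discounted reward at most*
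$$\frac12+1.2\sqrt{\frac{\ln(t+2)}{m}}.$$

Reaching the value $3/4$ thus takes at least $e^{m/24}-2$ steps. On the same task, a learner of minimal machines never uses more than two states.

## 6 Conclusion

We showed that JIRP keeps its convergence guarantee under red-blue state merging, and that the worst-case episode length is $k^{\Theta(n)}$. The lower bounds come from the rule that a learner must merge whenever it can. Better scores for choosing among merges therefore cannot remove them.

Two questions remain. First, we have not determined the constant in the exponent when $k$ is small compared with $n$. For fixed $n$, the growth in $k$ lies between $k^{n-3}$ and $k^{n+1}$. Second, bounded width is one sufficient condition for polynomial bounds, and it would be useful to find others that explain the success of state merging in grid worlds.

## References

[1] R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith, "Using reward machines for high-level task specification and decomposition in reinforcement learning," *ICML*, 2018.

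[2] Z. Xu, I. Gavran, Y. Ahmad, R. Majumdar, D. Neider, U. Topcu, and B. Wu, "Joint inference of reward machines and policies for reinforcement learning," arXiv:1909.05912, 2019.

[3] D. Neider, J.-R. Gaglione, I. Gavran, U. Topcu, B. Wu, and Z. Xu, "Advice-guided reinforcement learning in a non-Markovian environment," *AAAI*, 2021.

[4] J. Corazza, D. Kaminskyi, S. Lutz, P. Nossol, H. Partovi Aria, Z. Xu, and D. Neider, "Temporal-causal inference for reinforcement learning via automata learning," arXiv:2609.07461, 2026.

[5] M. L. Shehab, A. Aspeel, and N. Ozay, "Learning reward machines from partially observed policies," arXiv:2502.03762, 2025.

[6] E. M. Gold, "Complexity of automaton identification from given data," *Information and Control*, vol. 37, 1978.

[7] J. Oncina and P. García, "Inferring regular languages in polynomial updated time," in *Pattern Recognition and Image Analysis*, 1992.

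[8] Y. Wu, J. Liu, and L. Zhang, "Inferring reward machines and transition machines from partially observable Markov decision processes," arXiv:2508.01947, 2025.

[9] M. Gaon and R. I. Brafman, "Reinforcement learning with non-Markovian rewards," *AAAI*, 2020.

[10] J. Laumen, L. Snel, and F. Vaandrager, "An $L^{\#}$ based algorithm for active learning of minimal separating automata," arXiv:2605.15294, 2026.

[11] L. Bohn and C. Löding, "Constructing deterministic $\omega$-automata from examples by an extension of the RPNI algorithm," *MFCS*, 2021.

[12] K. J. Lang, B. A. Pearlmutter, and R. A. Price, "Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm," *ICGI*, 1998.

[13] M. C. Paull and S. H. Unger, "Minimizing the number of states in incompletely specified sequential switching functions," *IRE Transactions on Electronic Computers*, vol. EC-8, 1959.

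[14] P. V. Martyugin, "A lower bound for the length of the shortest carefully synchronizing words," *Russian Mathematics*, vol. 54, 2010.

[15] C. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, 1992.

[16] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, 1994.

[17] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani, "Dense quantum coding and quantum finite automata," *Journal of the ACM*, vol. 49, 2002.

## A Proof of Lemma 1

For each state $q_1$, put $\Phi_{q_1}=\operatorname{res}(R_{\mathcal C}(q_1))$. Let $\mathcal C'$ be the core with the new transition.

For compatible $B$ and nonempty $\mu$, we have $\operatorname{res}(B\ell_1)(\mu)=\operatorname{res}(B)(\ell_1\mu)$, and one side is defined exactly when the other is. Hence, for every transition $q_1\xrightarrow{\ell_1}q_2$ of $\mathcal C'$ and every nonempty $\mu$,
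$$\Phi_{q_2}(\mu)=\Phi_{q_1}(\ell_1\mu)\quad\text{whenever the right side is defined.}\tag{2}$$
For an old transition this follows from $R_{\mathcal C}(q_1)\ell_1\subseteq R_{\mathcal C}(q_2)$. For the new transition it is the assumption.

Let $\lambda\ell_1$ be attainable. Since $z_I\in R_{\mathcal C}(q_I)$, its last reward is $\Phi_{q_I}(\lambda\ell_1)$. If $\mathcal C'[\lambda]=(q_1,\mu)$, repeated use of (2) shows that this reward equals $\Phi_{q_1}(\mu\ell_1)$. It therefore depends only on $\mathcal C'[\lambda]$ and $\ell_1$, so $\mathcal C'$ fits every sample. ∎

## B Proof of Lemma 2

We begin with two observations.

*Observation 1. There are at most $K-1$ functions $\operatorname{res}(B)$ with $B$ nonempty and compatible.*

If $(s,v),(s',v')\in B$ and $\Lambda(s)\subseteq\Lambda(s')$, then the second residual extends the first. Keep one pair for each inclusion-maximal set $\Lambda(s)$ occurring in $B$. This leaves $\operatorname{res}(B)$ unchanged and retains between 1 and $w$ pairs, with distinct MDP states. There are at most $\sum_{j=1}^w\binom njk^j=K-1$ such choices.

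*Observation 2. If a core $\mathcal C$ in the run that produces $\mathcal H$ has at most $K-1$ states, then every $R_{\mathcal C}(q)$ is compatible.*

Suppose the residuals of $z,z'\in R_{\mathcal C}(q)$ differ on a common argument, and let $\mu$ be a shortest one. Following $\mu$ from $z$ and $z'$ simultaneously repeats no element of $(S\times V)^2$ before the last step. Thus $|\mu|\le(nk)^2\le nkK$.

Shortest paths in the product of $\mathcal M$, $\mathcal A$ and $\mathcal C$ give sequences $\lambda,\lambda'$ of length less than $nkK$ with $z\in\{z_I\}\lambda$ and $z'\in\{z_I\}\lambda'$, both of which $\mathcal C$ reads into $q$. The sequences $\lambda\mu$ and $\lambda'\mu$ are attainable, have length at most $2nkK$, and have different last rewards.

Transitions are never revised, so $\mathcal H$ also reads $\lambda$ and $\lambda'$ into $q$. It therefore gives $\lambda\mu$ and $\lambda'\mu$ the same last reward. This contradicts $2nkK$-correctness.

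We now bound the size of $\mathcal H$. Suppose that the run creates at least $K$ core states, and let $q_1=q_I,q_2,\dots,q_K$ be the first $K$. Put $B_1=\{z_I\}$. If $q_j$ is created by promoting $(q,\ell)$ in the core $\mathcal C$, put $B_j=R_{\mathcal C}(q)\ell$. This set is nonempty because $(q,\ell)$ is blue. It is compatible by Observation 2.

Let $i<j$. At the time $q_j$ is created, we have $B_i\subseteq R_{\mathcal C}(q_i)$. If $\operatorname{res}(B_i)=\operatorname{res}(B_j)$, Lemma 1 would show that the merge into $q_i$ fits the sample, and the promotion would be forbidden. So the $K$ functions $\operatorname{res}(B_j)$ are distinct, contrary to Observation 1.

The final core thus has at most $K-1$ states, and $|\mathcal H|\le K$. By (1), $\mathcal H$ is correct. ∎

## C Proof of Theorem 1

Put $T=\mathit{eplength}$. Each hypothesis is consistent with its sample, so every inference is preceded by the addition of a new trace. There are finitely many traces of length $T$. Hence every run has a last hypothesis $\mathcal H$.

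Let $p_{\min}$ be the least positive transition probability. Given any past, each possible trajectory of length $T$ occurs in the next episode with probability at least $(\epsilon p_{\min}/|A|)^T$. Almost surely, each of them occurs infinitely often.

On this event, $\mathcal H$ is right on all traces of length $T$, since otherwise another inference would take place, with or without batching. Every shorter attainable sequence extends to length $T$, so $\mathcal H$ is $T$-correct. It is then correct and has at most $K$ states. This follows from Lemma 2, or from (1) if $\mathcal H$ is the initial hypothesis.

The remaining step follows [1, 2]. We use the convergence theorem for q-learning [15, 16]: in a finite discounted MDP, if each state-action entry is updated infinitely often from freshly sampled transitions, with step sizes as in Section 2.2, then the entries converge almost surely to their optimal values from any initialization.

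Suppose that a correct hypothesis with at most $K$ states is kept forever. The reachable part of its product with $\mathcal M$ is a finite MDP with Markovian rewards, and these equal the true rewards along every trajectory. Each of its states can be reached in fewer than $nK\le T$ steps, so each entry is almost surely updated infinitely often. Every update of such an entry, with an observed or a predicted reward, is a q-learning update for this MDP and refers only to reachable states. These entries therefore converge, and the greedy policy is eventually optimal. Transferring q-functions affects only the initialization.

Finally, for each $j$, apply this argument to the process that keeps forever the hypothesis held after episode $j$, conditionally on the first $j$ episodes. The actual run coincides with one of these countably many processes. ∎

## D Proof of Lemma 3

Call the entry that starts in position $j$ *digit $j$*, and follow it through the rotations. The label $\mathsf c$ applies $\beta_0$ to some digit $j$ and $\beta_1$ to digit $j+1$ modulo $m$. By rotating first, we can choose $j$ freely. Digit 0 always equals $\infty$.

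We claim that if digits $1,\dots,j-1$ are 0 and digit $j$ is less than $d$, then digit $j$ can be raised by one with no net change to the others. For $j=1$, carry from digit 0. For $j>1$, raise digit $j-1$ to $d$ by induction and carry from it. Raising digit $m-1$ a total of $d$ times and rotating back gives $f^\star$.

For the lower bound, discard everything up to the last $\iota$ and delete all ticks. The value $\infty$ is permanent, and $f^\star$ contains it only once. Hence the digits $x_1,\dots,x_{m-1}$ stay finite, and digit 0 ends in position 0. Consider
$$W=\sum_{j=1}^{m-1}x_jd^{\,j-1}.$$
Rotations do not change $W$. A carry from digit 0 raises $W$ by one. A carry from digit $j$ with $1\le j\le m-2$ requires $x_j=d$ and preserves $W$. A carry from digit $m-1$ lowers $W$. Since $W$ goes from 0 to $d^{m-1}$, at least $d^{m-1}$ labels are needed. ∎

## E Proof of Lemma 4

*Property 1.* In Scenario I, the words $\iota,\dots,\iota^m$ lead from $z_I$ to the $m$ pairs of $E_{f_0}$. The identity $E_f\iota=E_{f_0}$ holds by the definition of the $\iota$-transitions. In the other scenarios, $E_{f_0}\subseteq\{z_I\}\iota\cup\{z_I\}\iota^2$, and only $s_I$ and $s'$ have outgoing $\iota$-edges. In all cases, every edge leaving $s_I$ has label $\iota$.

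*Property 2.* This is immediate in Scenario I, and for $\mathsf r$ in Scenario II.

For $\mathsf c$ in Scenario II, each vertex $(i,y')$ has exactly one incoming $\mathsf c$-edge. If $y'$ is finite and equals $\beta_i(y)$, the vertex receives the bit $[f(i)=y]=[\beta_i(f(i))=y']$. Otherwise it receives the bit 0 from $(i,\infty)$. Both agree with $E_{f\mathsf c}$.

In Scenario III, $\bar E_f=\{((i,h),(h,f(i))):i\in\mathbb Z_m,\ 1\le h\le3\}$. The label $\mathsf r$ moves the values in layer 3 to the next position. The label $\mathsf c$ leaves position $i$ from layer $h_i$, where the machine applies $\beta_i$. Both labels leave only from layers $h\ge1$, which are entered only by $\mathsf t$.

*Property 3.* Consider a path from $s_I$ with a sequence $\lambda$ of main labels that ends outside $\{s_I,s'\}$. By induction on its length, using the computations above, the resulting pair lies in $E_f\cup\bar E_f$ for $f=f_0\lambda$. This set contains exactly one pair $(s_g,v)$, and that pair has $o(v)=[f(1)=d]$.

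*Property 4.* Choose $i$ with $f(i)\ne f'(i)$, and let $x$ be a finite one of these two values. Choose $j\in\{1,\dots,m\}$ with $i+j\equiv1\pmod m$. The value $x$ is the only preimage of $d$ under $\beta_1^{d-x}$.

In Scenario I, the word $\mathsf r^j\mathsf c^{d-x}$ applied to the pairs at vertex $i$ witnesses the clash. In Scenario II, the same word leads from $(i,x)$ to $(1,d)$ and preserves the two different bits at $(i,x)$. In Scenario III, apply $(\mathsf t^3\mathsf r)^j(\mathsf t^2\mathsf c)^{d-x}\mathsf t^3$ to the pairs at $(i,0)$. This word begins with $\mathsf t^3$, and $E_f\mathsf t^4=E_f\mathsf t^3$, so it also witnesses the clash of $E_f\mathsf t$ with $E_{f'}$. ∎

## F Proof of Lemma 5

*Step 1: no set $R_{\mathcal H}(q)$ contains two clashing subsets.* Otherwise, reading the witness from $q$ gives a state $q'$ with $(s_g,v),(s_g,v')\in R_{\mathcal H}(q')$ and $o(v)\ne o(v')$. Actions affect neither the MDP states nor the main labels. Under every policy, both pairs therefore occur together with $q'$, and are followed by the step to $s_\top$, with positive probability.

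An $\mathcal H$-policy uses the same action distribution in both cases, so it guesses wrongly with positive probability. A policy that tracks $\mathcal A$ always guesses correctly. Since $\gamma>0$, this contradicts adequacy.

The same conclusion holds for every core $\mathcal C$ of the run, because $R_{\mathcal C}(q)\subseteq R_{\mathcal H}(q)$.

*Step 2: cores that follow the counter fit every sample.* Call a core *faithful* if its states carry distinct configurations $f_q$ such that $f_{q_I}=f_0$ and $f_{\tau(q,\ell)}=f_q\ell$ for each defined transition on a main label $\ell$.

Only guess labels can earn a nonzero reward. If $\lambda\mathsf g_a$ is attainable, then $\lambda$ consists of main labels. In a faithful core, $\mathcal C[\lambda]=(q,\mu)$ then implies $f_0\lambda=f_q\mu$. By Property 3, the last reward of $\lambda\mathsf g_a$ is determined by $\mathcal C[\lambda]$ and $a$. Thus a faithful core fits every sample.

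*Step 3: the learner follows the counter.* Initially the only blue transition is $(q_I,\iota)$. The self-loop is faithful and there is no other state, so the learner must insert it. By Property 1, we then have $E_{f_0}\subseteq R_{\mathcal C}(q_I)$.

We show by induction that every later core is faithful and satisfies
$$E_{f_q}\subseteq R_{\mathcal C}(q)\quad\text{for all }q.\tag{3}$$
Let $(q,\ell)$ be the chosen blue transition, and put $f=f_q$. If $\ell$ is not a main label, every merge is faithful. So the learner merges, and (3) persists.

Suppose that $\ell$ is a main label. We claim that $R_{\mathcal C}(q)\ell$ contains $E_f\mathsf t$ if $\ell=\mathsf t$, and contains $E_{f\ell}$ otherwise.

- For $\ell=\mathsf t$, this follows from (3).
- For $\ell=\iota$, we are in Scenario I, since in the other scenarios every $\iota$ is read by the loop at $q_I$. Apply (3) and Property 1.
- For $\ell\in\{\mathsf r,\mathsf c\}$, Property 2 reduces the claim to $\bar E_f\subseteq R_{\mathcal C}(q)$. In Scenarios I and II this is (3). In Scenario III, some attainable $\lambda\ell$ has $\tau(q_I,\lambda)=q$, and $\lambda$ ends in $\mathsf t$. Every $\mathsf t$-transition of a faithful core is a self-loop. Hence $\tau(q,\mathsf t)=q$, and the inclusion follows from (3).

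If the learner merges into $q'$, then afterwards $R_{\mathcal C}(q')$ contains both the set in the claim and $E_{f_{q'}}$. Step 1 and Property 4 force $f_{q'}=f\ell$, so the core remains faithful.

If the learner promotes, then by Step 2 no existing state carries $f\ell$. In particular, $\ell\ne\mathsf t$. Assign $f\ell$ to the new state. The core remains faithful, and the claim gives (3).

*Step 4: the final core contains a state carrying $f^\star$.* Say that $f$ *sits at* a state $q$ of $\mathcal H$ if $E_f\subseteq R_{\mathcal H}(q)$. By Step 1 and Property 4, at most one configuration sits at any state. At a core state $q$, it is $f_q$.

Suppose that $f$ sits at $q$. We show that $\bar E_f\subseteq R_{\mathcal H}(q')$ for some $q'$. In Scenarios I and II, take $q'=q$. In Scenario III, let $q'$ be the $\mathsf t$-successor of $q$ in $\mathcal H$. If $q'$ is a core state, then so is $q$, and $R_{\mathcal H}(q')$ contains $E_f\mathsf t$ and $E_{f_{q'}}$. This forces $f_{q'}=f=f_q$, so $q'=q$. Otherwise $q'$ is the sink. In both cases $\mathsf t$ loops at $q'$, which gives the inclusion.

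By Property 2, $f\mathsf r$ and $f\mathsf c$ also sit at states of $\mathcal H$. So does every configuration reachable from $f_0$. By Lemma 3, a shortest path to $f^\star$ visits more than $d^{m-1}$ configurations. Hence $|\mathcal H|>d^{m-1}$.

If $f^\star$ sat at the sink, then so would $f^\star\mathsf r\ne f^\star$, which is impossible. Thus some core state $q\neq q_I$ carries $f^\star$.

This state was created by promoting a blue transition on a main label. The core therefore reads a prefix $\lambda$ of a sequence in $X$ into $q$, and $\lambda$ consists of main labels. Faithfulness gives $f_0\lambda=f^\star$. Since $\lambda$ begins with $\iota$, Lemma 3 applied to the rest of $\lambda$ gives $|\lambda|>d^{m-1}$. ∎

## G Proofs of Theorem 2 and Corollary 1

Scenarios I, II and III have the sizes listed in Theorem 2, in that order. If $\mathit{eplength}\le d^{m-1}$, Lemma 5 shows that no inferred hypothesis is adequate. The initial one-state hypothesis is not adequate either, because the clashing sets $E_{f_0}$ and $E_{f_0\mathsf r}$ both belong to its only state. This proves Theorem 2.

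The upper bounds in Corollary 1 follow from Theorem 1. For the first lower bound, let $m=\lfloor(n-3)/4\rfloor\ge3$, so that $m-1=\Omega(n)$. If $k\ge16$, use Scenario III with $d=\lfloor k/4\rfloor-2$. If $2\le k<16$, use Scenario II with $d=2$. In both cases $\log d=\Omega(\log k)$, and so $T(n,k)>d^{m-1}=k^{\Omega(n)}$.

For the second lower bound, use Scenario I with $m=n-2$ and $d=\lfloor k/m\rfloor-2$. ∎

## H Proof of Theorem 3

Let $J$ be the index, among the color labels, of the step into the corridor. Then $\Pr(J=j)=\frac1m(1-\frac1m)^{j-1}$. The number $N$ of steps before the guess has mean $2m+\frac32$. A policy that tracks the true machine earns
$$\mathbb E[\gamma^N]\ge1-(1-\gamma)\,\mathbb E[N]\ge1-3/m.$$

On any sample, the first blue transition is $(q_I,\iota)$. With the self-loop inserted, $\mathcal C[\lambda]$ retains the whole sequence after the beeps. The rewarded guess is the color $m$ positions before the last color, so this core fits the sample. Every hypothesis, including the initial one, therefore loops on $\iota$ at its initial state. Also, $|\mathcal H|\le t+2$.

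Fix such a hypothesis and an $\mathcal H$-policy. We bound the probability of a correct guess, which is at least the expected discounted reward. The argument is the standard entropy bound for random access codes [17].

Let $Y_1,Y_2,\dots$ be independent uniform bits, and let $H_i$ be the state of $\mathcal H$ after reading $Y_1\cdots Y_i$. The hall is uniform and independent of $J$. So, given $J=j$, the colors are distributed as $Y_1,\dots,Y_{j+m}$, and the correct guess is $Y_j$. The policy's guess $G_j$ is a randomized function of $(H_{j+m},Y_{j+m})$.

Put $\eta_j=|\Pr(G_j=Y_j)-\frac12|$, and measure mutual information in nats. Fix a multiple $i\ge m$ of $m$. For $i-m<j\le i$, the guess $G_j$ is computed from $H_i$, the bits after $Y_i$, and independent coins. Those bits and coins are independent of $(Y_j,H_i)$. Fano's inequality and the data processing inequality give
$$2\eta_j^2\le I(Y_j;G_j)\le I(Y_j;H_i).$$
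Since the bits are independent,
$$\sum_{j=i-m+1}^{i}I(Y_j;H_i)\le I(Y_{i-m+1},\dots,Y_i;H_i)\le\ln|\mathcal H|.$$
By the Cauchy–Schwarz inequality, the $\eta_j$ in this block sum to at most $\sqrt{m\ln|\mathcal H|/2}$.

For $bm<j\le(b+1)m$, we have $\Pr(J=j)\le e^{-b}/m$. The probability of a correct guess is therefore at most
$$\frac12+\sum_{b\ge0}\frac{e^{-b}}m\sqrt{\frac{m\ln|\mathcal H|}2}\ \le\ \frac12+1.2\sqrt{\frac{\ln(t+2)}m}.\qquad∎$$
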